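# NOTHING LEFT TO LEARN: RESCALING SYMMETRY AND CONTINUITY DETERMINE THE SOLUTIONS OF LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that predicts solutions of linear programs (LPs) should respect positive rescalings of the objective, the rows and the variables. Such a model is known to degenerate if it is continuous everywhere, but the true solution map is not continuous everywhere either. We ask what follows when the model need only be continuous at stable LPs, those that are strictly feasible and have a unique solution. The answer is a rigidity theorem. Consider the phase-one LP of any inequality system with a unique solution and a redundant row. On this LP, every such model outputs the exact solution, up to constants independent of the instance. Consequently, a model that is correct on one trivial instance solves almost every solvable LP of the corresponding size in one forward pass, whatever its architecture or weights. Without continuity, errors on padded phase-one LPs force jumps of comparable size. We then characterize the LPs on which rigidity occurs and construct a canonicalization that is continuous at all other well-posed LPs. Finally, we show that one evaluation of any such canonicalization decides LP feasibility.

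## 1 Introduction

Graph neural networks (GNNs) for LPs respect permutations of variables and constraints by design (Chen et al., 2023). The recent paper *Rescaling Matters* (Anonymous, 2026) argues that they should also respect positive rescalings. It enforces this symmetry by canonicalization: the LP is mapped to a fixed representative of its orbit, a GNN is applied, and the prediction is scaled back.

This construction gives up continuity, and that paper proves two results explaining why. First, a continuous function that is invariant under objective or row rescaling must ignore the rescaled coefficients. Second, no canonicalization is continuous at an LP fixed by a nontrivial rescaling.

However, both obstructions occur at rather special instances. The first uses continuity at LPs whose objective or constraints vanish, where even an exact solver can be discontinuous. The second does not apply when the stabilizer is trivial. One could still hope for a cheap equivariant model whose jumps all lie at badly behaved LPs. This leads to our question: *What does a rescaling-equivariant model look like if it is continuous wherever the LP solution is stable?*

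We find that the two requirements determine the model on a family of instances rich enough to encode linear programming. Our contributions are the following.

▷ We prove that every such model returns a fixed multiple of the exact solution on phase-one LPs (Theorem 4.1). No accuracy or feasibility of the predictions is assumed. A permutation-equivariant model therefore either vanishes on the whole family or is an exact LP solver.

▷ We give a quantitative version for arbitrary equivariant models, which bounds their error by the sum of three jumps at stable LPs (Theorem 5.1).

▷ We identify the LPs responsible, which we call *idle*. After adding one row and one variable, the prediction is forced if the LP is idle and is otherwise completely free. The same condition determines where canonicalization can be continuous (Theorems 6.2 and 6.3).

▷ We show that allowing jumps at idle LPs does not make canonicalization cheap. It can be done with $2n+1$ LP solves, and any method of doing it decides LP feasibility in one call (Theorem 7.1).

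## 2 Related Work

**Learning to optimize.** Chen et al. (2023) show that GNNs approximate LP solutions outside a set of small measure. Anonymous (2026), the closest work to ours, extends this guarantee to canonicalized GNNs and proves the two obstructions above (Theorems C.1 and E.5 there). We borrow from the latter proof the idea of perturbing a zero coefficient and then rescaling. Our sequences have two limits that are both stable, which lets us compute the model's output. Table 1 compares the conclusions.

**Geometric deep learning.** Canonicalization is a general method for enforcing symmetry (Kaba et al., 2023). Dym et al. (2024) prove topological obstructions to its continuity for permutations and rotations. For those groups they recover continuity with weighted frames of moderate size. Our results show that, for LP rescaling, any repair that keeps nonzero phase-one predictions must solve LPs. In a related setting, the preprint arXiv:2612.48639 observes that an affinely equivariant rule on unordered hyperplanes returns the centroid of a simplex, and deduces a discontinuity. There the output is forced by the symmetries of a single instance. Our instances need have no symmetries.

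**Stability and axiomatics.** Our notion of a well-posed LP is the classical one of Robinson (1977). Theorem 4.1 resembles the characterization of the bargaining solution by Nash (1950), which also uses scale covariance. Nash assumes efficiency and independence of irrelevant alternatives. We assume neither, and we derive independence of redundant constraints. Encoding a problem in the growth rate of a large parameter, as we do in Section 7, is familiar from tropical linear programming (Allamigeon et al., 2014).

Table 1: Consequences of exact rescaling equivariance.

| Continuity required at | Consequence | Reference |
|---|---|---|
| All LPs | The model ignores coefficients | Anonymous (2026) |
| Stable LPs | The model is a fixed multiple of the solution on phase-one LPs | Theorem 4.1 |
| Well-posed LPs with nonzero value | Canonicalization is possible, and decides LP feasibility | Theorems 6.3, 7.1 |

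## 3 Preliminaries

We write $X=(c,A,b)$, with $A\in\mathbb R^{m\times n}$, for the LP

$$\min\ c^\top x\quad\text{s.t.}\quad Ax\le b,\ x\ge0,$$

and $v(X)$ for its optimal value. All variables in this paper are nonnegative. A vector $y\ge0$ is *dual feasible* if $c+A^\top y\ge0$, and its dual value is $-b^\top y$. Any model for general-form LPs restricts to this form. We write $\mathbf 1$ for the all-ones vector and $\circ$ for the entrywise product.

A *rescaling* $g=(\alpha,R,B)$ consists of a positive scalar and two positive diagonal matrices. It acts by $g\cdot X=(\alpha Bc,\,RAB,\,Rb)$. A map $F$ is *equivariant* if

$$F(g\cdot X)=B^{-1}F(X).$$

A *canonicalization* is a rescaling-invariant map $C$ such that $X=g_X\cdot C(X)$ for some rescaling $g_X$, called the *transporter*.

An LP is *strictly feasible* if $Ax<b$ for some $x\ge0$. A strictly feasible LP is

- *well-posed* if its optimal set is nonempty and bounded;
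- *stable* if it has exactly one optimal solution, denoted $x^*(X)$.

**Definition 3.1.** *An* admissible model *of size $(m,n)$ is a continuous equivariant map from the stable LPs of that size to $\mathbb R^n$.*

The solution map $x^*$ is admissible (Lemma A.1). The definition places no condition on unstable LPs and assumes no relation between different sizes.

## 4 What Can a Continuous Equivariant Model Predict?

A system $Gu\le h$, $u\ge0$, with $G\in\mathbb R^{m\times p}$, *pins* $u^*$ if $u^*$ is its only solution. A row is *redundant* if the other rows still pin $u^*$. Any row that is slack at $u^*$ is redundant, as is the *blank* row $0\le0$. The *phase-one LP* of the system is

$$P(G,h):\qquad \min\ z\quad\text{s.t.}\quad Gu-z\mathbf 1\le h .$$

If the system pins $u^*$, this LP is stable with solution $(u^*,0)$.

**Theorem 4.1.** *For every admissible model $F$ of size $(m,p+1)$, there is $\kappa\in\mathbb R^p$ such that*

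$$F(P(G,h))=(\kappa\circ u^*,\,0)$$

*whenever the system pins $u^*$ and has a redundant row. If $F$ is also permutation-equivariant, all entries of $\kappa$ are equal.*

The proof starts from the observation that a slight perturbation of $P(G,h)$ is a rescaling of an LP in which the constraint coefficients of $z$ are nearly zero. Continuity then prevents $F$ from depending on these coefficients. As a result, a row of $(G,h)$ can be shrunk without changing the prediction, and a redundant row can be erased or replaced. Such replacements connect any two systems with the same solution. The prediction thus depends on $u^*$ alone, and equivariance makes the dependence linear. Appendix B gives the details.

Phase-one LPs encode general LPs. For $X$ of size $(m,n)$, put $p=m+n$ and let $\widehat X$ be the phase-one LP of the system

$$Ax\le b,\qquad -A^\top y\le c,\qquad c^\top x+b^\top y\le0,\qquad 0\le0 .$$

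It has size $(p+2,p+1)$ and $2\,\mathrm{nnz}(A)+O(m+n)$ nonzero coefficients. Let $E$ be the phase-one LP of the trivial system $u\ge\mathbf 1$, $\mathbf 1^\top u\le p$, $0\le0$, which has the same size.

**Corollary 4.2.** *Let $F$ be admissible of size $(p+2,p+1)$, and write $F(E)=(\kappa,0)$. If $X$ has unique primal and dual optimal solutions $x^*$ and $y^*$, then*

$$F(\widehat X)=\big(\kappa\circ(x^*,y^*),\,0\big).$$

By strong duality, the system defining $\widehat X$ pins $(x^*,y^*)$, so this follows from Theorem 4.1. The uniqueness hypothesis holds for almost every solvable LP.

Suppose, for example, that an architecture is admissible and permutation-equivariant for every choice of weights. On these instances, training can change only a single number. If that number is nonzero at initialization, the untrained network already solves LPs exactly.

## 5 Without Continuity: Errors Force Jumps

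Models used in practice are not exact solvers, so it is natural to ask how large their discontinuities must be. Let $F$ be any equivariant map on stable LPs, such as a canonicalized GNN. Define its *jump* at a stable LP $X$ by

$$J(X)=\inf_{U}\ \sup\{\|F(X')-F(X'')\|_\infty:\ X',X''\in U\text{ stable}\},$$

where $U$ ranges over neighborhoods of $X$.

Fix a system with $m$ rows that pins $u^*\in\mathbb R^p\setminus\{0\}$. Let $P$ be its phase-one LP after $2p$ blank rows are appended. Let $K$ be the phase-one LP of the system with $m$ blank rows followed by $u\le\mathbf 1$ and $-u\le-\mathbf 1$. Write $F_u$ for the first $p$ output coordinates.

**Theorem 5.1.** *There are explicit stable LPs $Y_\delta$, independent of $F$, with $x^*(Y_\delta)\to(u^*,0)$ as $\delta\downarrow0$, such that*

$$\|F_u(P)-F_u(K)\circ u^*\|_\infty\le J(P)+\|u^*\|_\infty J(K)+\liminf_{\delta\downarrow0}J(Y_\delta).$$

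*In particular, suppose that $F$ is correct on $K$ and that $J(X)\le\eta\|x^*(X)\|_\infty$ whenever $x^*(X)\neq0$. Then $\|F_u(P)-u^*\|_\infty\le3\eta\|u^*\|_\infty$.*

The constant $3$ depends on neither the dimension nor the conditioning of the system. The proof is in Appendix C.

## 6 Idle Programs: Where Rigidity Begins and Ends

For a well-posed LP, define

$$\tau(X)=\min\big\{|c|^\top x+|b|^\top y+y^\top|A|x:\ x\text{ feasible},\ y\text{ dual feasible}\big\},$$

with absolute values taken entrywise. Since $\tau(g\cdot X)=\alpha\tau(X)$, this quantity provides a unit for the objective whenever it is positive.

**Definition 6.1.** *A well-posed LP is* idle *if $\tau(X)=0$.*

Thus an LP is idle when some feasible primal–dual pair makes every term of the Lagrangian vanish. Such a pair is optimal, so idle LPs have value zero. The phase-one LPs above are idle, with $y=0$.

Let $X^+$ denote $X$ with one new variable $z$ of cost $1$ and one new row $-z\le0$. This operation preserves stability and the value of $\tau$.

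**Theorem 6.2.** *Let $X$ be a stable LP of size $(m,n)$.*

*(i) If $X$ is idle, every admissible model $F$ of size $(m+1,n+1)$ satisfies $F(X^+)=(\kappa\circ x^*(X),0)$, with $\kappa$ as in Theorem 4.1.*

*(ii) If $X$ is not idle, every vector in $\mathbb R^n$ equals $F(X)$ for some admissible model $F$ that is exact on all stable idle LPs. The same statement applies to $X^+$.*

Idleness also governs canonicalization.

**Theorem 6.3.** *(i) There is a permutation-equivariant canonicalization that is continuous, together with its transporter, at every well-posed LP that is not idle. A variant is continuous at every well-posed LP with nonzero value, and is computed there by solving $2n+1$ LPs.*

*(ii) A canonicalization that is continuous at all stable non-idle LPs is discontinuous at every stable idle LP with $x^*\ne0$.*

Part (ii) covers every phase-one LP with $u^*\ne0$. These LPs have a connected support graph and a nonzero right-hand side, hence a trivial stabilizer. They therefore lie in the region not covered by Theorem E.5 of Anonymous (2026). Both theorems are proved in Appendix D.

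## 7 Continuous Canonicalization Decides Feasibility

The variant in Theorem 6.3(i) runs in strongly polynomial time, by OpenAI's recent resolution of Smale's ninth problem (see Li et al., 2026, Theorem 1). One would still prefer a method that does not solve LPs.

A small example shows the difficulty. Consider $\min -x$ subject to $\pm x\le1$ and $x\le t$, with $t\to\infty$. Continuity forces the canonical unit of $x$ to have order $1$ for the plus sign and order $t$ for the minus sign. A rule that sees only the magnitudes of the coefficients cannot do both. This includes both energies of Anonymous (2026). Replacing $\pm x$ by a whole system of inequalities gives the general result.

**Theorem 7.1.** *Let $C$ be a canonicalization that is continuous at every well-posed LP with nonzero value. Suppose that an algorithm computes its transporter on these LPs with at most $T$ arithmetic operations and comparisons. Here $T$ is a given bound depending only on the dimensions and the number of nonzeros.*

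*Then feasibility of any integer system $Ax\le b$, $x\ge0$ is decided by one call to this algorithm and $O(T+\mathrm{nnz}(A)+m+n)$ further operations. The call is on an LP of size $(m+2,n+1)$ with $\mathrm{nnz}(A)+O(m+n)$ nonzeros.*

In particular, a continuous canonicalization with a linear operation count would decide LP feasibility with a linear operation count. The reduction, given in Appendix E, uses repeated squaring, so it concerns unit-cost arithmetic and gives no bound on bit complexity. Corollary 4.2 has no such restriction.

## 8 Conclusion

Rescaling equivariance and continuity at stable LPs determine a model on phase-one LPs, up to one constant per variable. A designer who imposes exact equivariance must therefore accept jumps at stable LPs, accept predictions that vanish on this family, or build an exact solver. These are worst-case statements, and they are consistent with approximation guarantees in probability and with the reported empirical benefits of canonicalization.

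We have not determined when the spare row and variable in Theorem 6.2 can be removed. Our results also do not cover models defined only on restricted families, such as LPs with finite variable bounds. Extensions to conic programs are a natural next step.

## References

X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Combinatorial simplex algorithms can solve mean payoff games. *SIAM Journal on Optimization*, 24(4), 2014.

Anonymous. Rescaling matters: Beyond permutation equivariance in graph neural networks for linear programs. Submission to ICLR 2027, 2026.

Z. Chen, J. Liu, X. Wang, J. Lu, and W. Yin. On representing linear programs by graph neural networks. *ICLR*, 2023.

N. Dym, H. Lawrence, and J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. *ICML*, 2024.

S.-O. Kaba, A. K. Mondal, Y. Zhang, Y. Bengio, and S. Ravanbakhsh. Equivariance with learned canonicalization functions. *ICML*, 2023.

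Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

J. F. Nash. The bargaining problem. *Econometrica*, 18(2), 1950.

S. M. Robinson. A characterization of stability in linear programming. *Operations Research*, 25(3), 1977.

*Scale-invariant solutions of overdetermined linear systems.* arXiv:2612.48639.

## A Stability and the Coupling Lemma

We first collect the standard stability facts that we need.

**Lemma A.1.** *The well-posed LPs form an open set, on which $v$ and $\tau$ are attained and continuous. The map $x^*$ is continuous on stable LPs. Every well-posed LP becomes stable after an arbitrarily small change of its objective.*

*Proof.* A feasible LP has a nonempty bounded optimal set exactly when no nonzero $r\ge0$ satisfies $Ar\le0$ and $c^\top r\le0$. By the theorem of the alternative, this means that $c+A^\top y^0>0$ for some $y^0\ge0$. Well-posedness is thus strict primal and dual feasibility, which is an open condition.

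Let $X_k\to X$ with $X$ well-posed, and let $x^0,y^0$ be strictly feasible for $X$ and its dual. For some $\beta>0$ and all large $k$, every feasible $x$ and dual feasible $y$ of $X_k$ satisfy

$$\beta\|x\|_1\le c_k^\top x+b_k^\top y^0,\qquad \beta\|y\|_1\le b_k^\top y+c_k^\top x^0. \tag{1}$$

The sublevel sets defining $v$ and $\tau$ are therefore uniformly bounded. This gives attainment and lower semicontinuity.

Strictly feasible points are dense in the primal and dual feasible sets of $X$, and each of them is eventually feasible for $X_k$. This gives upper semicontinuity. Optimal solutions of $X_k$ are bounded and accumulate only at optimal solutions of $X$, so $x^*$ is continuous.

Finally, the optimum of a well-posed LP is unique if $c$ is orthogonal to no difference of two distinct vertices. This excludes only finitely many hyperplanes. □

Now split the variables into sets $S$ and $N$, and consider

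$$X(W):\qquad\min\ d^\top x_N\quad\text{s.t.}\quad Gx_S+Wx_N\le h,\qquad Hx_N\le0. \tag{2}$$

Blocks may be empty. We call $W$ the *coupling block*.

**Lemma A.2.** *Suppose that $Gx_S\le h$ has a nonnegative solution and that $d+H^\top y\ge0$ for some $y\ge0$. Let $F$ be admissible. Then $F(X(W))$ takes the same value for all $W$ such that $X(W)$ is stable, and its $N$-coordinates are zero.*

*Proof.* Let $X(W)$ be stable. Whenever $x_N\ge0$ and $Hx_N\le0$, we have $d^\top x_N\ge-y^\top Hx_N\ge0$. Every nonnegative solution of $Gx_S\le h$ therefore gives an optimum $(x_S,0)$, so there is exactly one such solution. It follows that

$$Q_\delta=\{x_S\ge0:\ Gx_S\le h+\delta\mathbf 1\}$$

has trivial recession cone for every $\delta>0$. Choose $w=w_\delta$, with entries in $(-1,0)$, that has a unique minimizer over this polytope. Define

$$Y_\delta:\qquad\min\ w^\top x_S+(d+\delta\mathbf 1)^\top x_N\quad\text{s.t.}\quad Gx_S\le h+\delta\mathbf 1,\qquad Hx_N\le0 .$$

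This LP does not depend on $W$. It is strictly feasible, because strict feasibility of $X(W)$ supplies $x_N\ge0$ with $Hx_N<0$. Its optimum has $x_N=0$ and is unique. Hence $Y_\delta$ is stable.

For small $\varepsilon>0$, form $Y_{\delta,\varepsilon}$ from $Y_\delta$ by inserting the coupling block $\varepsilon W$ and changing each objective coefficient by at most $\varepsilon$. By Lemma A.1, we can do this so that $Y_{\delta,\varepsilon}$ is stable. Call its objective $(w',d')$.

Rescale $Y_{\delta,\varepsilon}$ with $\alpha=\varepsilon$, with $B=\mathrm{diag}(I_S,\varepsilon^{-1}I_N)$, and with the factor $\varepsilon$ on the rows of $H$. The result is the stable LP

$$X_{\delta,\varepsilon}:\qquad\min\ \varepsilon w'^\top x_S+d'^\top x_N\quad\text{s.t.}\quad Gx_S+Wx_N\le h+\delta\mathbf 1,\qquad Hx_N\le0 .$$

By equivariance and continuity at $Y_\delta$,

$$F(X_{\delta,\varepsilon})=\big(F_S(Y_{\delta,\varepsilon}),\ \varepsilon F_N(Y_{\delta,\varepsilon})\big)\ \longrightarrow\ \big(F_S(Y_\delta),\,0\big)\qquad(\varepsilon\downarrow0).$$

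Choose $\varepsilon(\delta)\le\delta$ so that $F(X_{\delta,\varepsilon(\delta)})$ is within $\delta$ of this limit. Then $X_{\delta,\varepsilon(\delta)}\to X(W)$, and continuity at $X(W)$ gives

$$F(X(W))=\lim_{\delta\downarrow0}\big(F_S(Y_\delta),\,0\big).$$

The right-hand side does not depend on $W$. □

## B The Rigidity of Phase-One Programs

*Proof of Theorem 4.1.* For a system that pins a point, write $f(G,h)=F_u(P(G,h))$.

**Step 1: Redundant rows can be exchanged.** Apply Lemma A.2 with $N=\{z\}$, $d=1$, and no rows $H$. It shows that the last output coordinate is zero. It also shows that the output is unchanged when the column $-\mathbf 1$ of $z$ is replaced by any negative vector, since the LP remains stable.

For positive diagonal $R$, the LP $P(RG,Rh)$ is a row rescaling of the LP with column $-R^{-1}\mathbf 1$. Hence

$$f(RG,Rh)=f(G,h).$$

If row $i$ is redundant, let $R_{ii}\downarrow0$ and keep the other diagonal entries equal to $1$. The limit is stable, so making row $i$ blank does not change $f$. We obtain the following rule.

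> *Exchange rule.* Replacing a redundant row by any inequality satisfied by $u^*$ does not change $f$.

**Step 2: Reduction to the support.** Let $S=\operatorname{supp}u^*$. Apply Lemma A.2 with $N$ consisting of $z$ and the variables outside $S$. Then $f_j=0$ for $j\notin S$. Moreover, among systems pinning $u^*$, the value of $f$ depends only on $h$ and the columns $G_S$. This settles the case $S=\emptyset$, so assume that $q=|S|\ge1$.

The restricted system $(G_S,h)$ pins $u^*_S$, and a redundant row stays redundant. Conversely, any system on $\mathbb R^S$ that pins $u_S^*$ extends to one that pins $u^*$, by filling the other columns with ones. Indeed, a solution that is nonzero outside $S$ would give $G_Su_S<h$, and the restricted system would have infinitely many solutions.

Thus $f$ induces a function on the $m$-row systems on $\mathbb R^S$ that pin $u_S^*$. The extension by ones preserves redundancy, so this function also obeys the exchange rule.

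**Step 3: All systems pinning $u^*$ give the same value.** Since $u_S^*>0$, a system satisfied by $u_S^*$ pins it exactly when the normals of its tight rows positively span $\mathbb R^S$. A tight row is determined by its normal.

Apart from one redundant row, our system therefore has at least $q+1$ tight rows. In particular, $m\ge q+2$. Choose a basis $a_1,\dots,a_q$ among their normals, and replace the redundant row by the tight row with normal $a_0=-\sum_{i=1}^q a_i$. All rows other than these $q+1$ are now redundant, and we make them blank. At least one row is then blank.

We can move a row to a blank position by copying it and erasing the original. Such moves realize every placement and ordering of the $q+1$ rows. The value of $f$ is therefore a symmetric function $\varphi(a_0,\dots,a_q)$ on the set of positively spanning tuples,

$$\Sigma=\Big\{(a_0,\dots,a_q):\ a_1,\dots,a_q\text{ is a basis},\ a_0=-\textstyle\sum_{i=1}^q\lambda_ia_i,\ \lambda>0\Big\}.$$

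Two tuples in $\Sigma$ that differ in one vector have the same value: write the new row in a blank position and erase the old one. Since $\Sigma$ is open, $\varphi$ is locally constant.

The set $\Sigma\cong\mathrm{GL}_q(\mathbb R)\times\mathbb R_{++}^q$ has two connected components, distinguished by the sign of $\det(a_1,\dots,a_q)$. Swapping $a_0$ and $a_1$ reverses this sign and preserves $\varphi$. Hence $\varphi$ is constant. We conclude that $f(G,h)=\psi(u^*)$ for some function $\psi$, on all systems covered by the theorem.

**Step 4: The function $\psi$ is linear.** If $m\le2$, only $u^*=0$ occurs and there is nothing left to prove. Otherwise, let $|S|\le m-2$ and let $u^*\ge0$ have support contained in $S$. The system

$$u_j\ge u_j^*\quad(j\in S),\qquad\mathbf 1^\top u\le\mathbf 1^\top u^*,$$

completed with blank rows, pins $u^*$ and depends continuously on it. So $\psi$ is continuous on this closed face of the orthant.

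Variable rescaling gives $\psi(Du^*)=D\psi(u^*)$ for positive diagonal $D$. Keep $D_{jj}=1$ and let the other diagonal entries tend to zero. For $u_j^*>0$ this yields

$$\psi_j(u^*)=\psi_j(u_j^*e_j)=u_j^*\,\psi_j(e_j).$$

For $u_j^*=0$, Step 2 gives $\psi_j(u^*)=0$. The theorem follows with $\kappa_j=\psi_j(e_j)$. Permutation equivariance makes these numbers equal. □

## C The Jump Inequality

*Proof of Theorem 5.1.* Let $(G,h)$ be the given system. For $\delta\in(0,1)$, put $D=\mathrm{diag}(u^*+\delta\mathbf 1)$. Points of the box $\|D^{-1}u-\mathbf 1\|_\infty\le\delta$ lie within $O(\delta)$ of $u^*$. Hence there is a constant $\gamma$ such that $Gu<h_\delta:=h+\gamma\delta\mathbf 1$ throughout the box. For $a,a'\ge0$, define

$$Y_\delta(a,a'):\qquad\min\ \mathbf 1^\top u+z\quad\text{s.t.}\quad Gu-az\mathbf 1\le h_\delta,\qquad\pm(D^{-1}u-\mathbf 1)-a'z\mathbf 1\le\delta\mathbf 1 .$$

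The point $(D\mathbf 1,0)$ is strictly feasible. The lower box constraints bound the objective from below by $(1-\delta)\operatorname{tr}D+(1-a'\operatorname{tr}D)z$. When $a'\operatorname{tr}D<1$, the LP is therefore stable with solution $((1-\delta)D\mathbf 1,0)$. The LP in the theorem is $Y_\delta=Y_\delta(0,0)$.

We rescale two perturbations of $Y_\delta$. In each, we substitute $\varepsilon^{-2}z$ for $z$ and multiply the objective by $\varepsilon^2$.

In $Y_\delta(\varepsilon^2,\varepsilon)$, we also multiply the box rows by $\varepsilon$. This gives

$$P_{\delta,\varepsilon}:\quad\min\ \varepsilon^2\mathbf 1^\top u+z\quad\text{s.t.}\quad Gu-z\mathbf 1\le h_\delta,\qquad\pm\varepsilon(D^{-1}u-\mathbf 1)-z\mathbf 1\le\varepsilon\delta\mathbf 1 .$$

In $Y_\delta(\varepsilon,\varepsilon^2)$, we instead multiply the first $m$ rows by $\varepsilon$ and substitute $Du$ for $u$. This gives

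$$K_{\delta,\varepsilon}:\quad\min\ \varepsilon^2\mathbf 1^\top Du+z\quad\text{s.t.}\quad\varepsilon GDu-z\mathbf 1\le\varepsilon h_\delta,\qquad\pm(u-\mathbf 1)-z\mathbf 1\le\delta\mathbf 1 .$$

By equivariance,

$$F_u(P_{\delta,\varepsilon})-DF_u(K_{\delta,\varepsilon})=F_u(Y_\delta(\varepsilon^2,\varepsilon))-F_u(Y_\delta(\varepsilon,\varepsilon^2)).$$

Choose $\varepsilon=\varepsilon(\delta)\le\delta^2$ so small that both perturbations are stable and this difference has norm at most $J(Y_\delta)+\delta$. Then

$$\|F_u(P)-DF_u(K)\|_\infty\le\|F_u(P)-F_u(P_{\delta,\varepsilon})\|_\infty+J(Y_\delta)+\delta+\|D\|_\infty\|F_u(K_{\delta,\varepsilon})-F_u(K)\|_\infty .$$

As $\delta\downarrow0$, we have $P_{\delta,\varepsilon}\to P$, $K_{\delta,\varepsilon}\to K$ and $D\to\mathrm{diag}(u^*)$. Taking the lower limit proves the inequality. The last assertion follows because $\|x^*(K)\|_\infty=1$. □

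## D Idle Programs and the Regularity of Canonicalization

### D.1 Rigidity at idle programs

*Proof of Theorem 6.2(i).* Take a primal–dual pair attaining $\tau(X)=0$. Its primal part is $x^*$. Let $S=\operatorname{supp}x^*$ and let $N$ be its complement. The objective vanishes on $S$. Rows with a positive dual multiplier have zero right-hand side and vanish on $S$. Taking these as the rows $H$, with multipliers $y$, puts $X$ in the form (2), and both hypotheses of Lemma A.2 hold.

In every use of that lemma below, $z$ is grouped with $N$ and the new row belongs to the first group of rows. If $S=\emptyset$, the lemma gives $F(X^+)=0$, as required. Assume now that $S\ne\emptyset$. Then $N\ne\emptyset$ as well, since otherwise $c=0$ and strict feasibility would contradict uniqueness.

We first change the column of $z$. For a scalar $e$ and a vector $k$, define

$$Z(e,k):\quad\min\ d^\top x_N+ez\quad\text{s.t.}\quad Gx_S+Wx_N\le h,\quad z-\mathbf 1^\top x_N\le0,\quad Hx_N+kz\le0 .$$

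A positive strictly feasible point of $X$, together with $z=0$, is strictly feasible here. The objective is at least $(e+k^\top y)z$. So $Z(e,k)$ is stable with solution $(x^*,0)$ whenever $e+k^\top y>0$. The LP $Z(0,0)$ is also stable, because $x=x^*$ forces $z=0$.

Suppose that $e+k^\top y>0$. Multiply the column of $z$, including its cost, by $t>0$, and restore its coupling entry by Lemma A.2. The $z$-coordinate of the output is zero, so $F(Z(te,tk))=F(Z(e,k))$. Letting $t\downarrow0$ gives $F(Z(e,k))=F(Z(0,0))$.

The LPs $X^+$ and $Z(1,0)$ differ only in their coupling blocks. With $\mu=1+\mathbf 1^\top y$, it follows that

$$F(X^+)=F(Z(1,0))=F(Z(\mu,-\mathbf 1)).$$

We next remove $d$ and $H$. For $t\ge0$, define

$$Z'(t):\quad\min\ td^\top x_N+\mu z\quad\text{s.t.}\quad Gx_S+(\mathbf 1^\top x_N-z)\mathbf 1\le h,\quad-z\le0,\quad tHx_N-z\mathbf 1\le0 .$$

Taking $z$ large gives strict feasibility. The objective is at least $(\mu-\mathbf 1^\top y)z=z$. When $z=0$, the first group of rows pins $x^*$, as in Step 2 of Appendix B. Hence every $Z'(t)$ is stable, and Lemma A.2 applies with the same $y$.

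The LP $Z'(1)$ differs from $Z(\mu,-\mathbf 1)$ only in its coupling block. For $t>0$, we obtain $Z'(t)$ from $Z'(1)$ by rescaling $x_N$ and restoring the coupling block. The $N$-coordinates of the output are zero, so neither operation changes it. By continuity, $F(X^+)=F(Z'(0))$.

Up to objective rescaling, $Z'(0)$ is the phase-one LP of a system that pins $x^*$ and has a blank row. Theorem 4.1 completes the proof. □

### D.2 Freedom at the other programs

For a well-posed LP, let $\omega_j(X)$ be the maximum minus the minimum of $x_j$ over the polytope

$$\{x\ge0:\ Ax\le b,\ c^\top x\le v(X)+\tau(X)\}. \tag{3}$$

Then $\omega(g\cdot X)=B^{-1}\omega(X)$.

**Lemma D.1.** *The map $\omega$ is positive and continuous at well-posed non-idle LPs. It is zero and continuous at stable idle LPs.*

*Proof.* If $\tau(X)>0$, moving slightly from an optimum toward a strictly feasible point shows that (3) is strictly feasible. The polytope thus has nonempty interior, and the LPs minimizing $\pm x_j$ over it are well-posed. Lemma A.1 shows that their data, and hence their values, vary continuously with $X$.

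If $X$ is stable and idle, (3) is the single point $x^*(X)$. For $X_k\to X$, the corresponding polytopes are uniformly bounded by (1), and their only accumulation point is $x^*(X)$. Their widths therefore tend to zero. □

*Proof of Theorem 6.2(ii).* For every $\lambda\in\mathbb R^n$, the map $F=x^*+\lambda\circ\omega$ is admissible and is exact on stable idle LPs. Since $\omega(X)>0$, a suitable $\lambda$ gives any prescribed value at $X$. □

### D.3 Where canonicalization is continuous

*Proof of Theorem 6.3.* (i) For a well-posed non-idle LP, put $r_i=|b_i|+\sum_j|A_{ij}|\omega_j$. This is positive by strict feasibility. Define

$$g_X^{-1}=\big(\tau^{-1},\ \mathrm{diag}(r)^{-1},\ \mathrm{diag}(\omega)\big),\qquad C(X)=g_X^{-1}\cdot X .$$

A rescaling sends $(\tau,r,\omega)$ to $(\alpha\tau,Rr,B^{-1}\omega)$. Therefore

$$g_{g\cdot X}=g\,g_X, \tag{4}$$

and $C$ is invariant. The construction commutes with permutations and is continuous by Lemmas A.1 and D.1.

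Its domain is open and is invariant under rescalings and permutations. On the complement we use Theorem 5.3 of Anonymous (2026), which provides a single-valued permutation-equivariant canonicalization of all LPs.

On the well-posed LPs with $v\ne0$, the same argument works with $|v|$ in place of $\tau$. One LP gives $v$, and $2n$ more give $\omega$.

(ii) Write the stable idle LP $X$ in the form (2), with $S=\operatorname{supp}x^*\ne\emptyset$. We use the LPs constructed in the proof of Lemma A.2. Since $w<0$ and $Q_\delta$ contains $x_S^*\neq0$, the LP $Y_\delta$ has negative value and is not idle. By invariance and continuity,

$$C(X_{\delta,\varepsilon})=C(Y_{\delta,\varepsilon})\longrightarrow C(Y_\delta)\qquad(\varepsilon\downarrow0).$$

Rescalings preserve zero patterns, so the coupling block of $C(Y_\delta)$ is zero. Choose $\varepsilon(\delta)\le\delta$ so that the coupling block of $C(X_{\delta,\varepsilon(\delta)})$ has norm at most $\delta$.

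If $C$ were continuous at $X$, the coupling block of $C(X)$ would vanish, and hence $W=0$. Strict feasibility would then give $Gx_S<h$ for some $x_S\ge0$. This contradicts the fact that $Gx_S\le h$ has only one nonnegative solution. □

## E The Cost of Continuous Canonicalization

*Proof of Theorem 7.1.* Algorithms use the operations $+,-,\times,\div$, comparisons, and the constants $0$ and $1$.

**The canonical unit is continuous.** By (4), a well-posed LP $X$ with nonzero value has trivial stabilizer. Its transporter under any canonicalization is therefore unique.

For $X'$ near $X$, consider the coefficients that are nonzero in $X$. The logarithms of their ratios in $X'$ and $C(X')$ are a fixed linear function of the logarithms of the factors in $g_{X'}$. This linear function is injective because the stabilizer is trivial. Continuity of $C$ at $X$ thus implies continuity of the transporter.

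Write $g_X=(\alpha_X,R_X,B_X)$ and put $\sigma(X)=1/(B_X)_{11}$. On these LPs, $\sigma$ is positive and continuous, and $\sigma(g\cdot X)=\sigma(X)/B_{11}$.

**Homogenization.** Let $U\ge1$ be an integer bounding the absolute values of the entries of $A$ and $b$. Put $\Delta=((m+n)U)^{m+n}$. By Cramer's rule and Farkas' lemma, one of the following holds:

- the system has a solution $x$ with entries at most $\Delta$;
- some $y\ge0$ with entries at most $\Delta$ satisfies $A^\top y\ge0$ and $b^\top y\le-1$.

Let $Gu\le0$ denote the following integer system in $u=(x,x_0)\ge0$:

$$2m\Delta(Ax-bx_0)-x_0\mathbf 1\le0,\qquad\mathbf 1^\top x-(n\Delta+1)x_0\le0 .$$

In the feasible case, $u=(x,1)$ satisfies $Gu<0$. In the infeasible case, multiplying the first block by $y$ gives $m\Delta x_0\le0$. The last row then shows that $u=0$ is the only solution.

**Two growth rates.** For $t>0$, consider

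$$L_t:\qquad\min\ -\mathbf 1^\top u\quad\text{s.t.}\quad Gu\le\mathbf 1,\qquad\mathbf 1^\top u\le t .$$

This LP is well-posed and has negative value.

In the infeasible case, divide the last row by $t$. As $t\to\infty$, the constraints tend to $Gu\le\mathbf 1$, $0\le1$. The limit is bounded and strictly feasible, with negative value. Hence $\sigma(L_t)$ tends to a positive constant.

In the feasible case, substitute $tu$ for $u$, and divide the objective and all rows by $t$. The constraints tend to $Gu\le0$, $\mathbf 1^\top u\le1$. This limit is also well-posed with negative value. Hence $\sigma(L_t)/t$ tends to a positive constant.

**One value of $t$ suffices.** Let $V\ge1$ be an integer bounding the absolute values of the entries of $G$. Compute $M=(2V)^{2^{T+1}}$ by $T+1$ squarings.

For the analysis, follow the algorithm on $L_t$ with $t$ symbolic, resolving each comparison as for $t\to\infty$. Every value is a quotient of integer polynomials in $t$. If all numerators and denominators so far have coefficient $\ell_1$-norm at most $L/2$, then after one operation they have norm at most $L^2/2$. Thus all polynomials that occur, including those deciding comparisons, have norm at most $M/2$.

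For $t\ge M$, a nonzero integer polynomial $\pi$ of norm at most $M/2$ has the sign of its leading coefficient, and

$$\tfrac12t^{\deg\pi}\le|\pi(t)|\le\tfrac M2\,t^{\deg\pi}.$$

The algorithm therefore follows the same path for all $t\ge M$. On this range, $t^e/M\le\sigma(L_t)\le Mt^e$ for a fixed integer $e$. The growth rates above show that $e=0$ in the infeasible case and $e=1$ in the feasible case.

Call the algorithm once, with $t=2M^2$. If the system is infeasible, then $\sigma(L_t)\le M$. If it is feasible, then $\sigma(L_t)\ge2M$. Constructing $L_t$ and making this comparison takes $O(T+\mathrm{nnz}(A)+m+n)$ operations. □
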